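# Polynomial Type II Error of Pearson Regression Checks When the Cells Fail the Rank Condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Pearson regression test of Delgado and Raiola (2026) is justified when the Jacobian of its $L$ cell moments has full rank $p$. Cells built from fitted values violate this condition in standard designs. We determine the cost for a linear null with unrestricted coefficients and cells cut at sample quantiles of covariates or least-squares fits. We assume continuous data with all moments, analytic guiding models, and regular cuts. Against a fixed alternative with nonzero cell drift, the type II error decreases faster than every power of $n$ when the rank is full. Otherwise it is asymptotic to an explicit positive constant times $n^{-(L-p)/2}$. The lower bound applies to a design in the original Monte Carlo study and is consistent with the slow power gains reported there. The null limit can also fail. For fitted-value cells with polynomial guides and at least two normal covariates, it can be made arbitrarily close to zero or to its upper bound $\chi^2_{L-2}$.

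## 1 Introduction

A regression model can be checked by grouping the observations and asking whether some parameter value reproduces the mean response in every group. Delgado and Raiola (2026), henceforth DR, develop this test for groups chosen from the data, building on Pollard (1979). They obtain a chi-square null limit and a noncentral chi-square limit under local alternatives, and they use a fitted guiding model to place the cells.

Both limits require the cell moments to identify the parameter, so that their Jacobian has full column rank. This can fail even when least squares (LS) estimates the parameter well. With several normal covariates, it fails for the grouping by fitted values of Hosmer and Lemeshow (1980) at every nonzero slope. DR point out that it also fails for some partitions in their simulations. They find accurate size there and leave these cases outside their theory. We ask how far the theory extends to them.

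The closest earlier results concern asset-pricing models with a useless factor. Kan and Zhang (1999) show that such a factor reduces the power of overidentification tests. Gospodinov, Kan, and Robotti (2014) derive the resulting limit of the Hansen–Jagannathan distance, and Gospodinov, Kan, and Robotti (2017) show that the continuously updated test loses its power under reduced rank. The random limit in (3) below, and the role of the beta distribution, are counterparts of these results. Nonstandard null limits are also known for weak instruments (Staiger and Stock 1997; Lane and Windmeijer 2025). Exponential rates for the type II error of moment tests are studied by Canay and Otsu (2012).

A limit in distribution does not give the rate of the type II error. The event of interest here has probability no larger than the usual error of a normal approximation, and the cells depend discontinuously on the same sample. We know of no earlier exact rate under rank failure, even for fixed cells.

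We obtain three results for linear null models, under the conditions of Section 2. First, rank failure makes the type II error asymptotic to a constant times $n^{-(L-p)/2}$ whenever the cell drift is nonzero. The exponent does not depend on the guide, the size of the departure, or the number of unidentified directions. Second, for nearby covariate distributions, the exponential rate is bounded by a Kullback–Leibler divergence from the rank-deficient design, whatever the size of the departure. Third, rank failure can destroy the null limit although the cells converge and the regressors are exogenous, and we find both extremes of the distortion in the normal design.

Section 2 defines the statistic and the partitions. Section 3 gives the power results, Section 4 the examples, and Section 5 the size results. Proofs are collected in Appendix A.

## 2 The Test Statistic and the Partitions

Let $W_i=(Y_i,X_i')'$, $i=1,\dots,n$, be i.i.d. with law $P$ and $X\in\mathbb R^k$. Put $z(x)=(1,x')'$ and $p=k+1$. The null hypothesis is
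$$H_0:\quad \mathbb E(Y\mid X)=z(X)'\theta\ \text{ for some }\theta\in\mathbb R^p .$$
Let $\tilde\theta$ be the LS estimator. Whether or not $H_0$ holds, let $\theta_0$ be its population value and $U=Y-z(X)'\theta_0$.

For a partition $\hat\Gamma$ into a fixed number $L>p$ of cells, write $\mathbf 1_{\hat\Gamma}$ for the vector of cell indicators. With $P_n$ denoting the sample average, set
$$\hat M=P_n(Y\mathbf 1_{\hat\Gamma}),\qquad \hat A=P_n(\mathbf 1_{\hat\Gamma}z'),\qquad \hat\Sigma=\operatorname{diag}P_n\{(Y-z'\tilde\theta)^2\mathbf 1_{\hat\Gamma}\}.$$
The statistic of DR, with LS as preliminary estimator, is
$$T_n=n\min_{\theta\in\mathbb R^p}(\hat M-\hat A\theta)'\hat\Sigma^{-1}(\hat M-\hat A\theta).\tag{1}$$
It may be given any value on samples where it is undefined. It is compared with a quantile of $\chi^2_\nu$, where $\nu=L-p$. The minimization is unrestricted, as DR's Remark 1 allows for linear models.

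The guide is the LS regression of $Y$ on a known vector $h(X)$, with coefficient $\hat\alpha$. Put $b=(z',h')'$. A *quantile partition* is made by $L-1$ cuts in a prescribed order. Cut $j$ divides a prescribed region $R_j$, formed by the earlier cuts, according to whether $b(x)'\hat a_j\le\hat t_j$. Here:

- $\hat a_j$ is a fixed affine function of $(\tilde\theta,\hat\alpha)$.
- $\hat t_j$ is either a constant or an order statistic of the values $b(X_i)'\hat a_j$ of the $\hat n_j$ observations in $R_j$. Its rank is determined by $(n,\hat n_j)$ and equals $\tau_j\hat n_j+O(1)$, with $0<\tau_j<1$.

For LS guides, linear indices, and a fixed allocation of cells to the sign classes, this covers every rule in DR's Table 1 that does not use $K$-means. In particular, it covers balanced coordinate (BC) cells, fitted-value (FV) cells, and their versions with a preliminary sign split.

Collect the cut parameters in $\hat\eta=(\hat a_j,\hat t_j)_{j<L}$, so that $\hat\Gamma=\Gamma(\hat\eta)$. Let $\eta_0=(a_{0j},t_{0j})_{j<L}$ be obtained from the population fits and quantiles. Put $\Gamma=\Gamma(\eta_0)$ and $A(\eta)=\mathbb E[\mathbf 1_{\Gamma(\eta)}(X)z(X)']$.

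**B1**

- (i) $W$ has a Lebesgue density, $Y$ and $b(X)$ have moments of all orders, and $\mathbb E[h(X)h(X)']$ is nonsingular.
- (ii) $X$ lies almost surely in a connected open set $\mathcal X$ on which $h$ is real analytic.

**B2**

- (i) Each cell of $\Gamma$ has positive probability, and no cut function $b'a_{0j}-t_{0j}$ vanishes identically on $\mathcal X$.
- (ii) $A(\eta)$ is differentiable at $\eta_0$.
- (iii) At each quantile cut, the function
$$F_j(\eta)=P\{X\in R_j(\eta),\ b(X)'a_j\le t_j\}-\tau_jP\{X\in R_j(\eta)\}$$
satisfies $F_j(\eta_0)=0$ and $\partial F_j(\eta_0)/\partial t_j>0$.

B1 allows polynomial, logarithmic, and trigonometric guides, as well as heteroskedasticity. B2 makes the cut parameters converge at rate $n^{-1/2}$. Neither restricts the rank of the Jacobian.

## 3 Power Without the Rank Condition

Let $A=A(\eta_0)$, $M=\mathbb E[Y\mathbf 1_\Gamma]$, and $\Sigma=\operatorname{diag}\mathbb E[U^2\mathbf 1_\Gamma]$. The matrix $\Sigma$ is positive definite by B1(i) and B2(i). Define the drift
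$$\lambda=\min_\theta\,(M-A\theta)'\Sigma^{-1}(M-A\theta).$$
Thus $\lambda>0$ exactly when no linear model reproduces the population cell means. Write
$$r=\operatorname{rank}A,\qquad d=p-r,\qquad N=L-r=\nu+d .$$
DR's rank condition A2(vi) is $d=0$. In a linear model it is equivalent to their identification condition A2(iii).

Let the columns of $V_2$ be a basis of the kernel of $A$. Choose an $L\times N$ matrix $Q$ with $Q'A=0$ and $Q'\Sigma Q=I_N$. Then $\mu=Q'M$ satisfies $\|\mu\|^2=\lambda$.

When $d>0$, we show in Appendix A that
$$\sqrt n\,Q'\hat AV_2\to_d J,$$
where $J$ is a centered normal $N\times d$ matrix with nonsingular covariance. Its column space has a continuous positive density $f$ with respect to the uniform distribution on the $d$-dimensional subspaces of $\mathbb R^N$, given by (A.2). For $\mu\ne0$, let $\bar f$ be the uniform average of $f$ over the subspaces that contain $\mu$.

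**Theorem 1.** *Let $\hat\Gamma$ be a quantile partition, and let B1 and B2 hold. Let $c_n$ be deterministic, with $\inf_nc_n>0$ and $c_n=o(n)$.*

*(a) If $r=p$ and $\lambda>0$, then $P(T_n\le c_n)=O(n^{-m})$ for every $m$.*

*(b) If $r<p$ and $\lambda>0$, then, with $\mathrm B$ the beta function,*
$$P(T_n\le c_n)\sim\frac{2\bar f}{\nu\,\mathrm B(\nu/2,d/2)}\left(\frac{c_n}{n\lambda}\right)^{\nu/2}.\tag{2}$$

*(c) If $r<p$ and $\lambda=0$, then $(n/c_n)^{\nu/2}P(T_n\le c_n)\to\infty$.*

To see the mechanism, let $\rho(\mu,J)$ be the distance from $\mu$ to the column space of $J$. The sample Jacobian has $d$ directions that consist only of sampling error. They are of order $n^{-1/2}$, but (1) can multiply them by coefficients of order $\sqrt n$. Hence
$$T_n/n\to_d\rho^2(\mu,J).\tag{3}$$
With a fixed critical value, the test accepts when a random subspace of codimension $\nu$ passes within $O(n^{-1/2})$ of the drift. The main task in the proof is to show that this subspace has a smooth distribution at that scale.

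The loss is not confined to exactly singular designs. Write $\mathrm{KL}(P^\circ\|P)=\int\log(dP^\circ/dP)\,dP^\circ$.

**Corollary 1.** *Let $P^\circ$ satisfy B1 and B2 with $r<p$. Let $P$ be any law such that $P^\circ\ll P$ and $\log(dP^\circ/dP)$ has all moments under $P^\circ$. Then, for each $c>0$,*
$$P(T_n\le c)\ge\exp\{-n\,\mathrm{KL}(P^\circ\|P)-o(n)\}.$$

If the two laws share the conditional distribution of $Y$ given $X$, the divergence involves only the covariate distributions. For example, multiplying the covariate density by $1+\epsilon w$, with $w$ bounded and centered, gives a divergence of order $\epsilon^2$. The error exponent then stays below this bound for every regression function for which $P^\circ$ meets the hypotheses, however far it is from linear.

**Remark 1.** The slow rate comes from the unrestricted minimization. Suppose we also reject when the criterion in (1), evaluated at $\tilde\theta$, exceeds $\sqrt n$. This is the power-enhancement device of Fan, Liao, and Yao (2015). That criterion is $O_P(1)$ under $H_0$, so the asymptotic size is unchanged. By Lemma 1, it exceeds $n\{\lambda-o(1)\}$ with probability $1-O(n^{-m})$ for every $m$. The modified test therefore has the rate in part (a) whenever $\lambda>0$, at any rank.

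## 4 Partitions That Fail the Rank Condition

The claims in the two examples are verified in Section A.3.

**Example 1 (normal covariates).** Let $X$ be nonsingular normal with $k\ge2$. Let $Y$ have a conditional density given $X$, moments of all orders, and a nonzero population LS slope. Form $L$ cells of equal size from the fitted values $z(X_i)'\tilde\theta$. Then B1 and B2 hold and $r=2$, so the type II error is at least of order $n^{-\nu/2}$ against every such alternative.

If the diagonal entries of $\Sigma$ are equal, then $\bar f=1$. For $k=5$, $L=7$, and the five percent critical value, the right side of (2) is then about $2.94/\sqrt{n\lambda}$. At $n\lambda=100$ this is $0.29$. A noncentral $\chi^2_1(100)$ variable falls below the same critical value with probability less than $10^{-15}$.

**Example 2 (the linear–log design).** In DR's Design 2, $X$ is uniform on $(0,1)^k$, the errors are heteroskedastic normal, and the regression function is a constant plus $\frac12\sum_j\log x_j$. The guide regresses $Y$ on a constant and the $\log X_j$, so it is correctly specified. The partition FV–LL cuts its fitted values at their quantiles. The partition LL–FV does so after splitting by the sign of the difference between the guide and the linear fit.

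For $k\ge2$, both satisfy B1 and B2 with $r\le2$. Their type II errors are therefore at least of order $n^{-\nu/2}$. For FV–LL we also prove $\lambda>0$, so (2) gives the exact rate. For LL–FV we have not proved $\lambda>0$, and only the lower bound is unconditional.

Under (2), multiplying $n$ by four asymptotically multiplies the type II error by $2^{-\nu}$. Table 1 compares this factor with DR's simulations. The errors of the rank-deficient partitions fall slowly. BC starts with a larger error than LL–FV and ends with a much smaller one.

**Table 1.** Type II error (percent) in the linear–log design.

| Partition | $k$ | $\nu$ | $n=300$ | $n=600$ | $n=1{,}200$ | Ratio | $2^{-\nu}$ |
|---|---|---|---|---|---|---|---|
| FV–LL | 5 | 1 | 62.5 | 48.0 | 35.7 | 0.57 | 0.50 |
| LL–FV | 5 | 1 | 36.2 | 26.3 | 18.1 | 0.50 | 0.50 |
| BC | 5 | 1 | 42.7 | 15.3 | 1.9 | 0.04 | – |
| FV–LL | 10 | 2 | 66.6 | 47.8 | 27.3 | 0.41 | 0.25 |
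| LL–FV | 10 | 2 | 19.2 | 9.5 | 5.8 | 0.30 | 0.25 |
| BC | 10 | 2 | 42.2 | 14.3 | 1.0 | 0.02 | – |

*Notes:* Entries are 100 minus the power in DR's Table 3. The ratio compares $n=1{,}200$ with $n=300$.

**Remark 2 (rotation-equivariant rules).** Let $X\sim\mathcal N(0,I_k)$ with $k\ge3$, and let the law of $Y$ given $X$ depend only on $X_1$. Consider any rule, including exact $K$-means, whose cells rotate when the covariates are rotated. Such a rule cannot satisfy both DR's convergence condition and their rank condition.

Indeed, suppose the cells converge, up to labels, to a fixed $\Gamma$. A rotation $O$ fixing the first axis preserves the law of the sample, so it permutes the cells of $\Gamma$ up to null sets. The continuous map $O\mapsto O\,\mathbb E[X1_{\Gamma_\ell}(X)]$ thus takes finitely many values on a connected group, and is constant. Each cell moment of $X$ lies on the first axis, and $r\le2<p$.

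## 5 Size Without the Rank Condition

**Theorem 2.** *(a) Let $\hat\Gamma$ be a quantile partition, and let $H_0$, B1, and B2 hold with $r<p$. Then $T_n\to_d\rho^2(G,J)$, where $(G,J)$ is jointly normal and $G\sim\mathcal N(0,I_N)$. Hence, for $c>0$,*
$$\limsup_nP(T_n>c)\le P(\chi^2_{L-r}>c).$$
*The limit is $\chi^2_{L-p}$ in Example 1, and also when all the $\hat a_j$ are nonrandom.*

*(b) Fix $k\ge2$, $L>k+1$, $c>0$, and $\epsilon>0$. Let $Y=\beta X_1+U$ with $(X',U)'\sim\mathcal N(0,I_{k+1})$. There are $\beta>0$ and a polynomial guide nesting the null whose FV partition satisfies B1 and B2, has $r=2$, and gives*
$$\liminf_nP(T_n>c)\ge P(\chi^2_{L-2}>c)-\epsilon .$$
*Another such choice gives $\limsup_nP(T_n>c)\le\epsilon$.*

By part (a), a test can have correct asymptotic size and still suffer the loss in Theorem 1. By part (b), the rank condition cannot be removed from DR's Theorem 2. For $k=5$ and $L=7$, the limiting size of the nominal five percent test can approach zero or $P(\chi^2_5>3.84)\approx0.57$. The construction uses a small slope, so that estimation error in the guide moves the cell boundaries enough to correlate $J$ strongly with $G$.

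## 6 Conclusions

For linear nulls and regular quantile partitions, the rank condition decides whether the type II error at nonzero drift decreases faster than every power of $n$ or at the exact rate $n^{-(L-p)/2}$. Accurate size in simulations does not distinguish these cases, and a correctly specified guide does not prevent the slower one. Remark 1 gives a simple way to recover the faster rate. The two theorems do not cover nonlinear nulls, discrete data, or $K$-means cells.

## Appendix A: Proofs of the Theorems

Write $\mathbb G_n=\sqrt n(P_n-P)$. A sequence of events is *negligible* if its probabilities are $O(n^{-m})$ for every $m$. Constants $C$ and $C_m$ may change between lines, and $n$ is large throughout.

### A.1 Proof of Theorem 1

After three lemmas, the proof has four steps. We express $T_n$ as a distance to a random subspace (Step 1). We then isolate sums that move this subspace without moving the cells (Step 2), replace them by normal vectors (Step 3), and compute the probability (Step 4).

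Let $\Xi_n=1+\sup|\mathbb G_n(f_1f_21_{\Gamma_\ell(\eta)})|$, where the supremum is over $\eta$, $\ell$, and coordinates $f_1,f_2$ of $(y,b(x))$. Put $\mathcal E_n=\{\Xi_n\le n^{1/4}\}$.

**Lemma 1.** *Under B1 and B2:*

*(a) $\sup_n\mathbb E\,\Xi_n^m<\infty$ for every $m$, so $\mathcal E_n^c$ is negligible.*

*(b) On $\mathcal E_n$, $\|\hat\eta-\eta_0\|+\|\hat A-A\|\le C\Xi_n/\sqrt n$, and $(\tilde\theta,\hat M,\hat\Sigma)\to(\theta_0,M,\Sigma)$ uniformly.*

*(c) $\sqrt n(\hat\eta-\eta_0)=\mathbb G_n\zeta+o_P(1)$ for a square-integrable $\zeta$. With $\dot A$ the derivative in B2(ii),*
$$\sqrt n(\hat A-A)=\mathbb G_n(\mathbf 1_\Gamma z')+\dot A[\mathbb G_n\zeta]+o_P(1).\tag{A.1}$$

*Proof.* Each cell is an intersection of at most $L-1$ half-spaces in $b(x)$. The class defining $\Xi_n$ therefore has a finite uniform entropy integral, and its envelope has all moments. It is Donsker. For $m\ge2$, the $L^m$ norm of its supremum is at most a constant times that of its envelope (van der Vaart and Wellner 1996, Theorem 2.14.1). This gives (a).

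On $\mathcal E_n$, the two LS estimators, and hence the $\hat a_j$, are within $C\Xi_n/\sqrt n$ of their limits. Suppose the same holds for the thresholds preceding a quantile cut $j$. Let $\hat F_j(t)$ be the sample version of $F_j$ at these estimates and $t_j=t$. For a constant $C_0$, the inequality $\hat F_j(t)>C_0/n$ implies $\hat t_j\le t$, and $\hat F_j(t)<-C_0/n$ implies $\hat t_j>t$.

The function $F_j$ is a linear combination of cell probabilities, so it is differentiable at $\eta_0$. It differs from its sample version by at most $C\Xi_n/\sqrt n$. By B2(iii), the two inequalities hold at $t=t_{0j}\pm C'\Xi_n/\sqrt n$, respectively, when $C'$ is large. Induction bounds $\hat\eta-\eta_0$, and B2(ii) then bounds $\hat A-A$.

The zero set of each cut function is Lebesgue null, by analyticity and B2(i). Hence $\mathbf 1_{\Gamma(\eta)}\to\mathbf 1_\Gamma$ almost everywhere as $\eta\to\eta_0$. Dominated convergence gives the rest of (b).

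For (c), use induction again. By stochastic equicontinuity and differentiability, $\sqrt n\hat F_j(t)$ equals an empirical process at $\eta_0$ plus the linear term of $\sqrt nF_j$, up to $o_P(1)$. This holds uniformly for bounded $\sqrt n(t-t_{0j})$. Apply the two implications above at a distance $\epsilon/\sqrt n$ on either side of the zero of this linear expression, with $\epsilon$ arbitrary. This gives the expansion of $\hat t_j$. Equicontinuity and B2(ii) then give (A.1). $\square$

**Lemma 2.** *Consider bounded i.i.d. random vectors such that the sum of some fixed number of them has a density. Let $\mathsf P_s$ be the law of the sum of $s$ of them, and $\mathsf N_s$ the normal law with the same mean and covariance. For every $m$, uniformly over Borel sets $F$,*
$$|\mathsf P_s(F)-\mathsf N_s(F)|\le s^{-1/4}\mathsf N_s(F)+C_ms^{-m}.$$

*Proof.* We use the Edgeworth expansion in total variation (Bhattacharya and Ranga Rao 1976, Theorem 19.5). Under these hypotheses, for each integer $m\ge1$, the law of the standardized sum is within $o(s^{-m})$ in variation of the signed measure with density
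$$\varphi(x)\Big\{1+\sum_{j=1}^{2m}s^{-j/2}p_j(x)\Big\}.$$
Here $\varphi$ is the standard normal density and the $p_j$ are fixed polynomials. For large $s$, the sum in braces is at most $s^{-1/4}$ in absolute value on $\|x\|\le\log s$. Its contribution outside that ball decreases faster than every power of $s$. $\square$

**Lemma 3.** *(a) The column space of a normal $N\times d$ matrix with mean $D$ and nonsingular covariance $\Omega$ has a density $f_{D,\Omega}(E)$ with respect to the uniform law on subspaces. It is positive and jointly continuous in $(E,D,\Omega)$. For $\Omega$ in a compact set of positive definite matrices, $f_{D,\Omega}\le C(1+\|D\|)^{d\nu}$.*

*(b) Let $E$ be uniform, $\mu_n\to\mu\ne0$, and $0<\epsilon_n\to0$. If $f_n\to f$ uniformly and $f$ is continuous, then*
$$\epsilon_n^{-\nu/2}\,\mathbb E\big[f_n(E)1\{\rho^2(\mu_n,E)\le\epsilon_n\}\big]\to\kappa\|\mu\|^{-\nu}\bar f,\qquad\kappa=\frac2{\nu\,\mathrm B(\nu/2,d/2)} .$$

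*Proof.* Let $\varphi_{D,\Omega}$ be the density of the matrix, and let the columns of $O_E$ be an orthonormal basis of $E$. The linear Blaschke–Petkantschin formula (Schneider and Weil 2008, Theorem 7.2.1) gives
$$f_{D,\Omega}(E)=c_{N,d}\int_{\mathbb R^{d\times d}}\varphi_{D,\Omega}(O_EH)\,|\det H|^{\nu}\,dH,\tag{A.2}$$
where $c_{N,d}$ is determined by $f_{0,I}=1$. On the compact set, $\varphi_{D,\Omega}(O_EH)\le C\exp(-\|H-O_E'D\|^2/C)$. Integration and dominated convergence give (a).

For (b), apply rotations tending to the identity to make $\mu_n$ parallel to $\mu$. The ratio $\rho^2(\mu,E)/\|\mu\|^2$ has the $\mathrm{Beta}(\nu/2,d/2)$ law, whose distribution function is asymptotic to $\kappa x^{\nu/2}$ at zero. The conditional law of $E$ given $\rho^2(\mu_n,E)\le\epsilon_n$ is invariant under the orthogonal maps fixing $\mu$. Every weak limit point has this invariance and is concentrated on the subspaces containing $\mu$. Those maps act transitively on this set, so the limit is uniform on it. The conditional mean of $f_n(E)$ therefore tends to $\bar f$. $\square$

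**Step 1: Reduction to a distance.** The first column of $A$ is the nonzero vector $\pi$ of cell probabilities. We can therefore complete $V_2$ to a nonsingular matrix $(V_1,V_2)$ whose first column is $(1,0,\dots,0)'$. Let $\hat Q$ be the Euclidean projection of $Q$ onto the orthogonal complement of the columns of $\hat AV_1$, and put
$$\hat\mu=\hat Q'\hat M,\qquad\hat J=\sqrt n\,\hat Q'\hat AV_2 .$$
By Lemma 1, $\hat Q\to Q$ and $\hat\mu\to\mu$ uniformly on $\mathcal E_n$, and $\|\hat J\|\le C\Xi_n$ there. By (A.1), both $\hat J$ and $\sqrt nQ'\hat AV_2$ converge in law to a centered normal matrix $J$.

On $\mathcal E_n$, the columns of $\hat Q$ are a basis of that complement. Hence, for every $x\in\mathbb R^L$,
$$\min_t\,(x-\hat AV_1t)'\hat\Sigma^{-1}(x-\hat AV_1t)=x'\hat Q(\hat Q'\hat\Sigma\hat Q)^{-1}\hat Q'x .$$
Take $x=\hat M-\hat AV_2v$ and minimize over $v$. Since $\hat Q'\hat\Sigma\hat Q\to I_N$,
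$$T_n=\{1+o(1)\}\,n\,\rho^2(\hat\mu,\hat J)\quad\text{uniformly on }\mathcal E_n.\tag{A.3}$$
If $d=0$, the distance is $\|\hat\mu\|$, and part (a) follows. From now on $d>0$.

**Step 2: Sums that do not move the cells.** The points of $\Gamma_\ell\cap\mathcal X$ where no cut function vanishes form an open set of positive probability. In the product of $\mathbb R$ with this set, choose a closed ball $\mathcal B_\ell$ of positive probability. For all $\eta$ near $\eta_0$, each function $b'a_j-t_j$ keeps its strict sign throughout each ball.

Call an observation *interior* if it lies in one of the balls. Let $\mathcal O$ record which ball, if any, contains each observation, together with the values of all observations that are not interior.

Choose $\chi:\mathbb R\times\mathcal X\to\mathbb R^q$ so that $(1,\chi')$ is a basis of the span of all products of two coordinates of $(y,b(x))$. Take its first $d$ coordinates to be $V_2'z$. Include $y$ and the nonconstant coordinates of $V_1'z$ among the others. Put
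$$S_\ell=\sum_{i:\,W_i\in\mathcal B_\ell}\chi(W_i),$$
and let $n_\ell$ be the number of terms. Split $S_\ell$ into its first $d$ coordinates $S_\ell^{(1)}$ and the remainder $S_\ell^{(2)}$. Define
$$\mathcal H=\sigma\Big(\mathcal O,\ \sum_\ell S_\ell^{(1)},\ S_1^{(2)},\dots,S_L^{(2)}\Big).$$
Both LS estimators are $\mathcal H$-measurable.

Let $\eta^*$ be the result of running the cuts with the actual LS estimators, but with each interior observation moved to the center of its ball. It is $\mathcal H$-measurable, and it equals $\hat\eta$ on $\mathcal E_n$. To see this, suppose the earlier cuts agree. Then $R_j$ contains the same observations in both runs. Each interior observation and its center lie strictly on the same side of $\hat t_j$. The numbers of index values below and equal to $\hat t_j$ are therefore unchanged, and so is the required order statistic.

Define $M^*$ and $A^*$ from the actual observations, assigning those in $\mathcal B_\ell$ to cell $\ell$ and the others according to $\Gamma(\eta^*)$. Obtain $Q^*,\mu^*,J^*$ from them as in Step 1. These quantities have three properties:

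1. They are functions of $(\mathcal O,S_1,\dots,S_L)$ and equal their hatted versions on $\mathcal E_n$.
2. $M^*$ and $A^*V_1$, and hence $Q^*$ and $\mu^*$, are $\mathcal H$-measurable.
3. $J^*-n^{-1/2}Q^{*\prime}S^{(1)}$ is $\mathcal H$-measurable, where $S^{(1)}$ has rows $S_\ell^{(1)\prime}$.

We extend these functions to all values of the $S_\ell$ by using generalized inverses in the LS formulas and setting undefined thresholds to zero.

**Step 3: Normal replacement.** Given $\mathcal O$, the $S_\ell$ are independent sums of bounded i.i.d. vectors. We check the density hypothesis of Lemma 2 by the argument of Bhattacharya and Ghosh (1978). The partial derivatives of $\chi$ at points inside $\mathcal B_\ell$ span $\mathbb R^q$. Otherwise a nontrivial combination of its coordinates would be constant on the ball, and hence everywhere. The analytic map $(w_1,\dots,w_q)\mapsto\sum_i\chi(w_i)$ thus has a surjective derivative at one point of $\mathcal B_\ell^q$, and so at almost every point. Since $W$ has a density, so does a sum of $q$ terms.

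Let $\tilde P$ keep the law of $\mathcal O$ and replace the $S_\ell$ by conditionally independent normal vectors with the same conditional means and covariances. Outside a negligible event, $|n_\ell/n-P(\mathcal B_\ell)|\le n^{-1/4}$ for all $\ell$. Applying Lemma 2 to one sum at a time gives
$$|P(F)-\tilde P(F)|\le Cn^{-1/4}\tilde P(F)+C_mn^{-m}\tag{A.4}$$
uniformly over events $F$ determined by $(\mathcal O,S_1,\dots,S_L)$. For these variables, the two laws have the same negligible events and the same limits in distribution.

Under $\tilde P$, given $\mathcal O$ and the $S_\ell^{(2)}$, the rows of $n^{-1/2}S^{(1)}$ are independent and normal. Their covariances are $(n_\ell/n)\Lambda_\ell$, with fixed positive definite $\Lambda_\ell$. Conditioning also on their sum leaves a normal law. Its covariance is continuous in the positive ratios $n_\ell/n$ and is nondegenerate on the matrices with zero column sums.

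The map $Q'$ sends the zero-sum vectors onto $\mathbb R^N$. Indeed, $Q'$ is onto, $Q'\pi=0$, and every vector is a zero-sum vector plus a multiple of $\pi$. By properties 2 and 3, under $\tilde P$,
$$J^*=D_n+\xi_n,\qquad\xi_n\mid\mathcal H\sim\mathcal N(0,\Omega_n),$$
where $D_n$ is $\mathcal H$-measurable. Moreover, $\Omega_n$ converges uniformly, outside a negligible event, to a fixed positive definite $\Omega$.

The conditional symmetry of $\xi_n$, the bound on $\hat J$, and (A.4) give
$$\tilde P(\|D_n\|>t)\le2\tilde P(\|J^*\|>t)\le C_m(t^{-m}+n^{-m}).$$
Hence, for some $0<\delta_n\to0$, the $\mathcal H$-measurable event
$$\mathcal D_n=\{\|\Omega_n-\Omega\|+\|\mu^*-\mu\|\le\delta_n,\ \|D_n\|\le n\}$$
has a negligible complement. All moments of $\|D_n\|1_{\mathcal D_n}$ are bounded under $\tilde P$.

Every subsequence has a further subsequence along which $D_n\to_dD$, where $D$ has all moments. Then $J$ has the law of $D+\xi$, with $\xi\sim\mathcal N(0,\Omega)$ independent of $D$. So $J$ has a density, and its covariance is nonsingular. The functions $f$ and $\mathbb Ef_{D,\Omega}$ are continuous densities of the same law, and are therefore equal everywhere.

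**Step 4: The rate.** Let $\lambda>0$ and $\epsilon_n\sim c_n/n$. On $\mathcal D_n$, Lemma 3 gives
$$\epsilon_n^{-\nu/2}\tilde P\{\rho^2(\mu^*,J^*)\le\epsilon_n\mid\mathcal H\}\le C(1+\|D_n\|)^{d\nu}.$$
The left side times $1_{\mathcal D_n}$ is thus uniformly integrable. Along the subsequence of Step 3, it converges in law to $\kappa\lambda^{-\nu/2}\bar f_{D,\Omega}$, by Lemma 3 and the extended continuous mapping theorem. Taking expectations gives
$$\epsilon_n^{-\nu/2}\tilde P\{\rho^2(\mu^*,J^*)\le\epsilon_n\}\to\kappa\lambda^{-\nu/2}\bar f .$$
This limit does not depend on the subsequence, so it holds along the whole sequence. Since $\epsilon_n\ge1/(Cn)$, (A.4) transfers it to $P$. By (A.3), $P(T_n\le c_n)$ lies between two such probabilities, up to negligible terms. This proves (b).

If $\lambda=0$, then $\|\mu^*\|\le\delta_n$ on $\mathcal D_n$. By the beta law in Lemma 3, a uniform subspace is within squared distance $\epsilon_n$ of $\mu^*$ with probability at least $C^{-1}\min\{1,(\epsilon_n/\delta_n^2)^{\nu/2}\}$. For large $C'$, the event $\mathcal D_n\cap\{\|D_n\|\le C'\}$ has probability at least one half, and $f_{D_n,\Omega_n}$ is bounded away from zero on it. Dividing by $\epsilon_n^{\nu/2}$ and using (A.3) and (A.4) proves (c). $\blacksquare$

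### A.2 Proof of Corollary 1

Put $I=\mathrm{KL}(P^\circ\|P)$ and $\ell_n=\sum_i\log(dP^\circ/dP)(W_i)$. For $\epsilon>0$, a change of measure gives
$$P(T_n\le c)\ge e^{-n(I+\epsilon)}\big[P^\circ(T_n\le c)-P^\circ\{\ell_n>n(I+\epsilon)\}\big].$$
The first probability in brackets is at least $n^{-\nu/2}/C$ by Theorem 1. The second is $O(n^{-m})$ for every $m$, by the moment assumption. Since $\epsilon$ is arbitrary, the result follows. $\blacksquare$

### A.3 Verification of the Examples

**Normal covariates.** We treat Example 1 together with the guides needed for Theorem 2. In Example 1, the statistic is invariant under nonsingular affine transformations of $X$. We may thus take $X\sim\mathcal N(0,I_k)$, with population fit equal to a constant plus $\beta x_1$, $\beta>0$. Let the guide be $h=(z',\bar h')'$, where $\bar h$ is a polynomial vector with zero population coefficient. In Example 1, $\bar h$ is absent.

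The limit cells are the intervals of $x_1$ with endpoints $u_\ell=\Phi^{-1}(\ell/L)$. The first two columns of $A$ have entries $1/L$ and $\varphi(u_{\ell-1})-\varphi(u_\ell)$, and the others vanish. Thus $r=2$, and we take $V_2'z=(x_2,\dots,x_k)'$. As $v\to0$,
$$\mathbb E[z\,1\{\beta X_1+v'b\le\beta u\}]=\mathbb E[z\,1\{X_1\le u\}]-\frac{\varphi(u)}{\beta}\,\mathbb E[zb'\mid X_1=u]\,v+o(\|v\|).\tag{A.5}$$
Indeed, the complement of the cube $\max_i|x_i|\le\log(1/\|v\|)$ contributes $o(\|v\|)$. Inside the cube, $\beta x_1+v'b(x)$ increases in $x_1$ and reaches $\beta u$ at
$$x_1=u-v'b(u,x_2,\dots,x_k)/\beta+o(\|v\|),$$
uniformly. The perturbed cuts also remain ordered there. A change in a threshold is a change in the coefficient of the constant, so (A.5) verifies B2(ii) and B2(iii). B2(i) is immediate.

Now apply (A.1) and (A.5) to the column of $x_{i+1}$, $1\le i\le k-1$. The thresholds and the coefficients of $z$ contribute nothing, except for the coefficient of $x_{i+1}$. That coefficient contributes a multiple of the second column of $A$, which $Q'$ annihilates.

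Write $Q_\ell'$ for row $\ell$ of $Q$, and put $g=Q'\mathbf 1_\Gamma$. Let $J_i^0$ be the limit of $\mathbb G_n(X_{i+1}g)$, and let $Z$ be the limit of $\sqrt n$ times the estimated coefficient of $\bar h$. Summation by parts shows that column $i$ of $J$ is
$$J_i=J_i^0+\frac1\beta\sum_{\ell=1}^{L-1}\varphi(u_\ell)(Q_{\ell+1}-Q_\ell)\,\mathbb E[X_{i+1}\bar h(X)'\mid X_1=u_\ell]\,Z.\tag{A.6}$$
In Example 1 the sum is absent, and the columns are independent $\mathcal N(0,Q'Q/L)$ vectors. If $\Sigma$ is a multiple of the identity, so is $Q'Q$, and $f=1$.

**The linear–log design.** B1 holds with $\mathcal X=(0,1)^k$. Put $s(x)=\sum_j\log x_j$. The linear projection of $\log X_j$ is $3X_j-5/2$, so the limiting difference between the two fits is
$$\Delta(x)=\tfrac12s(x)-\tfrac32\sum_jx_j+\tfrac54k .$$
It is nonconstant with mean zero, so both sign classes have positive probability. Since $s(X)$ has a continuous law, B2(i) follows. The cells are invariant under permutations of the coordinates. The last $k$ columns of $A$ therefore coincide, and $r\le2$.

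For $\eta$ near $\eta_0$, the coefficients of the logarithms in each cut are near $1/2$. All cut boundaries in the cube thus lie in a fixed set $[\epsilon,1]^k$ with $\epsilon>0$. The limiting cut functions are smooth and strictly concave there, with nonzero gradients on their zero sets. Each zero set meets any hyperplane in a set of zero surface measure. Two zero sets are disjoint or meet within a hyperplane on which $\sum_jx_j$ is constant.

The boundaries therefore meet one another, and the faces of the cube, in sets of zero surface measure. The region where two cut indicators change together has volume $o(\|\eta-\eta_0\|)$. By the coarea formula, each single cut changes $A$ by a surface integral linear in $\eta-\eta_0$, plus $o(\|\eta-\eta_0\|)$. This gives B2(ii).

For B2(iii), it suffices that each quantile level set of $s$ meets the interior of the class being cut. This is clear for the cube and for the convex class $\{\Delta>0\}$. For the other class, note that
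$$\Delta(t,1,\dots,1)\le\tfrac34-\tfrac12\log3-\tfrac14(k-1)<0,\qquad0<t\le1 .$$
Every level set of $s$ in the open cube contains points arbitrarily close to one of these points.

Finally, consider FV–LL. Given $s(X)=-t$, the vector $(-\log X_j/t)_j$ is uniform on the simplex. Hence $\psi(t)=\mathbb E(\sum_jX_j\mid s(X)=-t)=k\,\mathbb Ee^{-tB}$, with $B\sim\mathrm{Beta}(1,k-1)$, is strictly convex. If $\lambda=0$, some function $t-v_0-v_1\psi(t)$ has mean zero on each of $L\ge3$ disjoint intervals, and so has at least three zeros. This is impossible for a function that is strictly convex, strictly concave, or nonconstant affine. Thus $\lambda>0$. $\blacksquare$

### A.4 Proof of Theorem 2

**Part (a).** The distance in (A.3) is unchanged if $\hat M$ is replaced by $\hat M-\hat A\theta_0$. Under $H_0$, $\mathbb E(U\mid X)=0$, so stochastic equicontinuity gives
$$\sqrt n\,\hat Q'(\hat M-\hat A\theta_0)=\mathbb G_n(UQ'\mathbf 1_\Gamma)+o_P(1)\to_dG,$$
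jointly with (A.1). By Step 3, $J$ has full column rank almost surely, and $\rho$ is continuous at such matrices. Hence $T_n\to_d\rho^2(G,J)\le\|G\|^2$.

In the two special cases, $J$ is the limit of an empirical process of functions of $X$ alone. It is then uncorrelated with $G$, and so independent of it. Given $J$, the squared distance is $\chi^2_{N-d}=\chi^2_{L-p}$.

**Part (b).** Use the notation of Section A.3, with $N=L-2$ and $d=k-1\le N-1$. Here $\Sigma=I_L/L$, so $Q$ and $g$ do not depend on $\beta$ or on the guide. Also $\mathbb E[gg']=I_N$ and $\mathbb E[gz']=0$.

The differences $Q_{\ell+1}-Q_\ell$ span $\mathbb R^N$. Indeed, if $v$ is orthogonal to all of them, then $Qv$ is a constant vector orthogonal to $\pi$, so $v=0$. Given any $N\times N$ matrices $\Psi_1,\dots,\Psi_d$, interpolation therefore provides polynomials $\psi_i:\mathbb R\to\mathbb R^N$ with
$$\sum_{\ell=1}^{L-1}\varphi(u_\ell)(Q_{\ell+1}-Q_\ell)\psi_i(u_\ell)'=\Psi_i .$$
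For $\delta>0$, choose a polynomial vector $g_\delta(x_1)$ within $\delta$ of $g$ in $L^2(P)$. Set
$$\bar h(x)=g_\delta(x_1)+\delta\sum_{i=1}^dx_{i+1}\psi_i(x_1),\qquad\beta=\delta^2 .$$
As $\delta\to0$, $\bar h\to g$ in $L^2(P)$. Thus B1 holds for small $\delta$, and B2 was verified above. The influence function of the LS coefficient of $\bar h$ tends to $Ug$ in $L^2$, so $\mathbb E\|Z-G\|^2\to0$.

By (A.6), $J_i=J_i^0+\delta^{-1}\Psi_iZ$. Consequently,
$$(G,\delta J)\to_d\big(G,[\Psi_1G,\dots,\Psi_dG]\big)\qquad\text{as }\delta\to0,$$
while $\rho(G,J)=\rho(G,\delta J)$.

Let $e_1,\dots,e_N$ be the standard basis, and choose $\Psi_iG=G_{i+1}e_1-G_1e_{i+1}$. These $d$ vectors are orthogonal to $G$ and almost surely linearly independent. Hence $\rho^2(G,J)\to_d\|G\|^2\sim\chi^2_{L-2}$.

Now replace $\Psi_1$ by $I_N$. The $d$ vectors remain independent almost surely, and their span contains $G$. Hence $\rho^2(G,J)\to_d0$. In each case, fix a sufficiently small $\delta$ and apply part (a) and the portmanteau theorem. $\blacksquare$
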